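# The inertial method for split variational inclusions: Radon planes, and exponential and linear divergence in ℓ_p

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the inertial method of Oyewole, Izuchukwu, Okeke and Mewomo for the split variational inclusion problem extends beyond Hilbert spaces. For 2-uniformly smooth spaces, the first of them uniformly convex, the method converges weakly for all consistent data, under explicit parameter conditions, if and only if each space is a Hilbert space or a Radon plane. We then remove the first inclusion and take the second space to be a Hilbert space. For $p>2$, every step size and every constant inertia in $[0,1)$, we construct a positive definite linear problem in a finite-dimensional $\ell_p$ space on which the iterates grow exponentially. For $1<p<\infty$, $p\ne2$, every step size and every deterministic inertial rule with values in $[0,\theta]$, $\theta<1$, we construct a uniquely solvable problem in $\ell_p$ on which the iterates escape at linear speed and the residual tends to infinity. For $p<2$, small steps and the usual summability condition, this linear growth is the fastest possible.

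*Keywords:* Inertial method, accretive operator, split variational inclusion, Birkhoff orthogonality, Radon plane, divergence.

*2010 MSC:* 47H05, 47H06, 47J25, 46B20.

## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality mapping $J$. An operator $T:X\to2^X$ is accretive if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is $m$-accretive if, in addition, $I+\lambda T$ is onto for every $\lambda>0$. A mapping $S:X\to X$ is $\alpha$-inverse strongly accretive, where $\alpha>0$, if $\langle Sx-Sy,J(x-y)\rangle\ge\alpha\|Sx-Sy\|^2$ for all $x,y$. In a Hilbert space, the $m$-accretive operators are the maximal monotone ones.

### 1.1. Split variational inclusion

Let $T_i$ be $m$-accretive and $S_i$ be $\alpha$-inverse strongly accretive on $X_i$, $i=1,2$, and let $A:X_1\to X_2$ be a nonzero bounded linear operator. The split variational inclusion problem, introduced in Hilbert spaces by Moudafi [11], asks for a point of

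$$\Gamma=\{q\in X_1:\ 0\in(T_1+S_1)q,\ \ 0\in(T_2+S_2)Aq\}.\tag{1.1}$$

We always assume that $\Gamma\neq\emptyset$. Put $Q_\lambda=(I+\lambda T_1)^{-1}(I-\lambda S_1)$ and $P_\lambda=(I+\lambda T_2)^{-1}(I-\lambda S_2)$.

### 1.2. The inertial method

Tang et al. [16] and Zhang and Wang [18] treated split problems in Banach spaces by using $J_1^{-1}A^*J_2$ in place of the Hilbert space adjoint. Oyewole et al. [14] combined this step with inertial extrapolation [1]:

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=u_n-\gamma J_1^{-1}A^*J_2(I-P_{\lambda_n})Au_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)Q_{\lambda_n}y_n,\qquad n\ge1.\end{cases}\tag{1.2}$$

Their conditions include

- **(C1)** $0\le\theta_n\le\theta<1$ and $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$;
- **(C2)** $\alpha_n\in(0,1)$ and $\liminf_n\alpha_n(1-\alpha_n)>0$.

Theorem 3.2 of [14] asserts weak convergence, for suitable $\gamma$ and $\lambda_n$, when $X_1$ is uniformly convex, has Opial's property and satisfies

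$$\|x+h\|^2\le\|x\|^2+2\langle h,Jx\rangle+c\|h\|^2\qquad\text{for all }x,h\tag{1.3}$$

with $c=2k^2<1$. Taking $x=0$ shows that no nonzero space satisfies this. Chidume [2] pointed out that the same restriction in [16] does not reach beyond Hilbert spaces. That observation leaves open whether the method itself works in other spaces, for instance with a smaller step.

### 1.3. Results and related work

Theorem 3.2 identifies the pairs of 2-uniformly smooth spaces, with $X_1$ uniformly convex, in which (1.2) works. They include some non-Hilbert planes. For every other pair, a single problem defeats all choices of the parameters.

Those counterexamples use either a constraint in $X_1$ or a non-Hilbert $X_2$. Our main constructions show that removing both does not save the method. Let $X_2=H$ be a Hilbert space, $T_1=S_1=S_2=0$, $T_2=T$ and $\lambda_n=\lambda$. Then (1.2) becomes

$$u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=u_n-\gamma J^{-1}A^*(I-P)Au_n,\tag{1.4}$$

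where $P=(I+\lambda T)^{-1}$. In an infinite-dimensional $L_p$ space, with small $\gamma$ and under (C1), we obtain the following (Corollary 3.7).

| Exponent | Worst-case growth of $\operatorname{dist}(x_n,\Gamma)$ |
|---|---|
| $1<p<2$ | of order exactly $n$ |
| $p=2$ | bounded |
| $2<p<\infty$ | exponential, even for linear $T$ |

For $p\ge2$ the best constant in (1.3) for $\ell_p$ is $p-1$. The last line therefore covers every smoothness constant $k^2>1/2$.

The closest negative results we know are those of Ohta and Sturm [13] and Ohta [12], who showed that gradient flows of convex functions in normed spaces need not be contractive. Prescribing a self-similar orbit and then fitting the data to it is familiar from lower bounds for greedy algorithms; see Klusowski and Siegel [7] and the work of Livshitz and Temlyakov discussed there. Cycles built from roots of unity were used for the heavy-ball method in [5]. The asymmetry of $\langle x,Jy\rangle$ that we exploit is the skewness of Fitzpatrick and Reznick [4]. Methods that update in the dual space, such as [15], are not affected by our examples.

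## 2. Preliminaries

A smooth space is 2-uniformly smooth if and only if (1.3) holds for some $c$, and $L_p$, $p\ge2$, satisfies (1.3) with $c=p-1$ [17]. For $1<p<\infty$ we write $p'=p/(p-1)$ and $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. In $L_p$ we have $Jv=\|v\|^{2-p}\psi(v)$.

In a smooth space, $x$ is Birkhoff orthogonal to $y$ if and only if $\langle y,Jx\rangle=0$. Orthogonality is *symmetric* if this always implies $\langle x,Jy\rangle=0$. A two-dimensional space with symmetric orthogonality is a *Radon plane* [10].

**Lemma 2.1.** [3, 6] *A real Banach space has symmetric orthogonality if and only if it is a Hilbert space or a Radon plane.*

**Lemma 2.2.** [1, 9] *Let $\phi_n,\delta_n\ge0$, $\sum\delta_n<\infty$ and $0\le\theta_n\le\theta<1$. If $\phi_{n+1}\le\phi_n+\theta_n(\phi_n-\phi_{n-1})+\delta_n$ for all $n$, then $\{\phi_n\}$ converges.*

**Lemma 2.3.** [8] *The fixed points of $Q_\lambda$ are the zeros of $T_1+S_1$, and $\|x-Q_\lambda x\|\le2\|x-Q_\mu x\|$ for $0<\lambda\le\mu$. The corresponding statements hold for $P_\lambda$.*

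We also use three standard Hilbert space facts. Every monotone set has a maximal monotone extension. Adding a bounded monotone linear operator preserves maximal monotonicity. Finally, if $P$ is a resolvent and $R=I-P$, then $(Rx-Ry,x-y)\ge\|Rx-Ry\|^2$.

## 3. Main results

### 3.1. The spaces in which the method converges

**Lemma 3.1.** *Let $X$ satisfy (1.3) and have symmetric orthogonality. For all $x,y\in X$ there is $\kappa\in[c^{-1},c]$ with $\langle y,Jx\rangle=\kappa\langle x,Jy\rangle$.*

**Proof.** If either pairing vanishes, both do. Otherwise we may assume $\|y\|=1$. Put $t=\langle x,Jy\rangle$ and $x'=x-ty$. Then $\langle x',Jy\rangle=0$, so $\langle y,Jx'\rangle=0$. Monotonicity of $J$ and two applications of (1.3) give

$$0\le t\langle y,Jx\rangle=\langle x-x',Jx-Jx'\rangle\le ct^2.$$

Thus $0<\kappa\le c$. Interchanging $x$ and $y$ gives $\kappa^{-1}\le c$. $\square$

**Theorem 3.2.** *Let $X_1,X_2$ be nonzero Banach spaces satisfying (1.3) with constants $c_1,c_2$, and let $X_1$ be uniformly convex.*

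*(i) Suppose that each $X_i$ is a Hilbert space or a Radon plane. Assume (C1), (C2) and*

$$0<\gamma\|A\|^2<\frac{1+c_1^{-1}}{1+c_2},\qquad 0<\lambda\le\lambda_n\le\frac{2\alpha}{\max\{c_1,c_2\}}.$$

*Then the sequence (1.2) converges weakly to a point of $\Gamma$.*

*(ii) Otherwise, there are a rank-one operator $A$, $m$-accretive operators $T_1,T_2$ and a starting point $x_0=x_1$ with the following property. With $S_1=S_2=0$, the set $\Gamma$ is nonempty, but it contains no weak cluster point of (1.2) for any $\gamma>0$, $\lambda_n>0$, $\theta_n\ge0$ and $\alpha_n\in[0,1]$.*

**Proof.** (i) By (1.3), each $I-\lambda_nS_i$ is nonexpansive, and hence so are $P_{\lambda_n}$ and $Q_{\lambda_n}$. The same holds with $\lambda$ in place of $\lambda_n$. Fix $q\in\Gamma$ and write

$$w=Au_n-Aq,\qquad r=r_n=(I-P_{\lambda_n})Au_n,\qquad v=J_1^{-1}A^*J_2r.$$

Suppose $r\neq0$, and put $t=\langle w,J_2r\rangle/\|r\|^2$. By Lemma 3.1, the derivative of $s\mapsto\frac12\|w-sr\|^2$ is $\kappa(s)(s-t)\|r\|^2$, with $\kappa(s)\in[c_2^{-1},c_2]$. Since $\|w-r\|\le\|w\|$, its integral over $[0,1]$ is nonpositive. Hence $t>0$, and if $t<1$ then $c_2^{-1}(1-t)^2\le c_2t^2$. Therefore $t\ge1/(1+c_2)$.

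Put $s_0=1/((1+c_2)\|A\|^2)$. As $\|v\|\le\|A\|\|r\|$, we obtain

$$\langle u_n-q-sv,J_1v\rangle\ge\|A\|^2\|r\|^2(s_0-s),\qquad s\ge0.$$

This also holds if $r=0$. Applying Lemma 3.1 in $X_1$ and integrating over $[0,\gamma]$ gives

$$\|x_{n+1}-q\|^2\le\|y_n-q\|^2\le\|u_n-q\|^2-\eta\|r_n\|^2,\tag{3.1}$$

where

$$\eta=2\|A\|^2\int_0^\gamma\big[c_1^{-1}(s_0-s)_+-c_1(s-s_0)_+\big]\,ds.$$

Here $\eta>0$, because $\gamma<(1+c_1^{-1})s_0$.

The rest follows the usual inertial argument, as in [14]. With $\phi_n=\|x_n-q\|^2$, two applications of (1.3) give

$$\|u_n-q\|^2\le\phi_n+\theta_n(\phi_n-\phi_{n-1})+2c_1\theta_n\|x_n-x_{n-1}\|^2.$$

By (3.1) and Lemma 2.2, $\{\phi_n\}$ converges. Condition (C1) gives $u_n-x_n\to0$. Thus $r_n\to0$ by (3.1), and $y_n-x_n\to0$.

Now $\|y_n-q\|$ and $\|x_{n+1}-q\|$ have the same limit, and $\|Q_{\lambda_n}y_n-q\|\le\|y_n-q\|$. Uniform convexity and (C2) yield $y_n-Q_{\lambda_n}y_n\to0$. By Lemma 2.3, $(I-Q_\lambda)y_n\to0$ and $(I-P_\lambda)Au_n\to0$.

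Each $X_i$ is a Hilbert space or is finite-dimensional. The demiclosedness principle therefore puts every weak cluster point of $\{x_n\}$ in $\Gamma$, and Opial's lemma gives weak convergence.

(ii) Let $z$ be a unit vector in a smooth space, and let $E\subset\mathbb R$ be a closed interval with normal cones $N_E$. Define, on the domain $Ez$,

$$T_{z,E}(tz)=\{h:\langle h,Jz\rangle\in N_E(t)\}.$$

This operator is accretive because $N_E$ is monotone. For every parameter, its resolvent is the everywhere defined map $w\mapsto\pi_E(\langle w,Jz\rangle)z$, where $\pi_E$ is the projection onto $E$. Thus it is $m$-accretive, with zero set $Ez$.

By Lemma 2.1, one of the spaces contains vectors $y,z$ with $\|z\|=1$ and $\langle y,Jz\rangle=0<\langle z,Jy\rangle$. Let $z'$ be a unit vector in the other space.

Suppose $y,z\in X_1$. For small $\varepsilon>0$, the vector $v=y-\varepsilon z$ satisfies $\langle v,J_1z\rangle<0<\langle z,J_1v\rangle$. Take

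$$Ax=\langle x,J_1v\rangle z',\qquad T_1=T_{z,\mathbb R},\qquad T_2=T_{z',(-\infty,0]},\qquad x_0=x_1=z.$$

Then $\Gamma=(-\infty,0]z$ and $y_n=u_n-\gamma\langle u_n,J_1v\rangle_+v$. The functional $f=J_1z$ satisfies $f(x_{n+1})=f(y_n)\ge f(u_n)$. By induction $f(x_n)$ is nondecreasing, so $f(x_n)\ge1$. But $f\le0$ on $\Gamma$.

Suppose $y,z\in X_2$. Choose $a\in y+\mathbb Rz$ with $\langle a,J_2y\rangle=-1$, and take

$$Ax=\langle x,J_1z'\rangle a,\qquad T_1=T_{z',\mathbb R},\qquad T_2=T_{z,\mathbb R},\qquad x_0=x_1=z'.$$

Then $\Gamma=\{0\}$ and $(I-P_{\lambda_n})a=y$. Hence $x_{n+1}=(1+\gamma)u_n$, and $\|x_n\|\ge(1+\gamma)^{n-1}$. $\square$

### 3.2. Exponential divergence for $p>2$

**Theorem 3.3.** *Let $2<p<\infty$, $\gamma,\lambda>0$ and $\theta\in[0,1)$. There are a dimension $d$, an invertible $A:\ell_p^d\to\ell_2^d$ with $\|A\|=1$, and a real matrix $T$ with $(Ty,y)>0$ for all $y\neq0$, with the following property. For some $t>1$ and nonzero $x_0,x_1$, the sequence (1.4) with $\theta_n=\theta$ satisfies*

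$$\|x_n\|=t^n\|x_0\|\qquad(n\ge0).$$

*Here $\Gamma=\{0\}$. If $\theta=0$, then (C1) holds.*

The orbit will be a growing travelling wave. The existence of $T$ reduces to one inequality at each frequency. A sawtooth supplies these inequalities at low frequencies, and waves of small amplitude supply the rest.

**Proof.** *Step 1: the space.* Let $N$ be even, to be chosen later. The solutions of $z^N=-1$ form the set

$$Z=\{z_l=e^{i\pi l/N}:\ l\text{ odd},\ |l|<N\},$$

which contains no real number. Consider blocks of $N$ points each, indexed by $\{0\}\cup Z$. Give block $0$ mass $1/2$. Give block $z_l$ mass $m_l$ proportional to $|l|^{-3/2}$, with $\sum m_l=1/2$. Then $m_l\ge c_0|l|^{-3/2}$ for an absolute constant $c_0>0$. Within each block the mass is uniform.

Let $X$ and $H$ be the real $L_p$ and $L_2$ spaces of this probability measure. They are isometric to $\ell_p^d$ and $\ell_2^d$, with $d=N(N+1)$. Let $A:X\to H$ be the identity. Then $\|A\|=1$, and $A^*$ is also the identity on functions.

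On each block, extend functions from $\{0,\dots,N-1\}$ to $\mathbb Z$ by $f(j+N)=-f(j)$. The shift $(Uf)(j)=f(j+1)$ is an isometry of both spaces and commutes with $J$. On each block the functions $j\mapsto z^j$, $z\in Z$, form an orthonormal eigenbasis of $U$ for the normalized counting measure. Let $\Pi_z$ be the orthogonal projection onto the $z$-eigenspace in the complexification of $H$.

Put

$$\Phi(z)=\frac{(1+\theta)z-\theta}{(1-z)(z-\theta)}=\frac1{1-\theta}\Big(\frac1{1-z}+\frac{\theta^2}{z-\theta}\Big).$$

For $z\in Z$,

$$\operatorname{Re}\Phi(z)\ge\frac1{1-\theta}\Big(\frac12-\frac{\theta^2}{1+\theta}\Big)=\frac{1+2\theta}{2(1+\theta)}\ge\frac12.\tag{3.2}$$

*Step 2: the wave.* Let $K=4^{p-2}$. Since $p'<2$, we can fix $\delta\in(0,1)$, independent of $N$, such that

$$\eta:=\gamma\delta^{p'}/8-K\delta^2/4>0.$$

Let $\rho=2^{-1/N}$ and $\sigma=\rho^{p-1}$. Define $v$ and $h=\psi(v)$, for $0\le j<N$, by

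$$v(j)=\rho^j\ \text{ on block }0,\qquad h(j)=\delta\operatorname{Re}z^j\ \text{ on block }z.$$

Since $\|v\|_p\ge1/4$, we have $Jv=\kappa h$ with $0<\kappa\le K$. We claim that, for large $N$,

$$\gamma\operatorname{Re}\big[\Phi(z)(\Pi_zv,\Pi_zh)\big]-K\|\Pi_zh\|_2^2>0\qquad\text{for all }z\in Z.\tag{3.3}$$

The inner product is linear in its first variable. The left side is a sum over the blocks.

On block $z$, the function $h$ has Fourier coefficient $\delta/2$ at $z$ and at $\bar z$, and all its other coefficients vanish. On this block $v$ is even in $j$, so its coefficients at $z$ and $\bar z$ are real. They equal

$$\delta^{p'-1}\frac1N\sum_{j=0}^{N-1}|\operatorname{Re}z^j|^{p'}\ge\frac{\delta^{p'-1}}2.$$

By (3.2), the blocks other than $0$ contribute at least $m_l\eta\ge c_0\eta|l|^{-3/2}$ to (3.3) at $z=z_l$.

On block $0$, geometric summation gives the coefficients

$$\hat h(z)=\frac{(1+2^{1-p})z}{N(z-\sigma)},\qquad \hat v(z)=b\,\frac{z-\sigma}{z-\rho}\,\hat h(z),\qquad b=\frac{3/2}{1+2^{1-p}}.$$

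Since $|z_l-\sigma|\ge|z_l-1|/2\ge|l|/N$, we have $|\hat h(z_l)|\le2/|l|$. This block contributes $\frac12(\gamma\Theta(z)-K)|\hat h(z)|^2$, where $\Theta=\operatorname{Re}(\Phi\hat v/\hat h)$. Direct computation gives

$$\frac{1-\theta}{b}\,\Theta(z)=\frac12+(\rho-\sigma)\frac{1-\rho+2\operatorname{Re}z}{2|z-\rho|^2}+\operatorname{Re}\frac{\theta^2(z-\sigma)}{(z-\theta)(z-\rho)}.\tag{3.4}$$

As $0<\rho-\sigma\le(p-1)(1-\rho)$, the last term has modulus at most $p/(1-\theta)$. The middle term is nonnegative if $\operatorname{Re}z\ge0$, and is at least $-1$ otherwise. So $\Theta\ge-C$, with $C$ independent of $N$. The left side of (3.3) at $z_l$ is therefore at least

$$c_0\eta|l|^{-3/2}-2(\gamma C+K)l^{-2}.$$

This is positive for $|l|>L$, with $L$ independent of $N$.

For fixed $l$, as $N\to\infty$,

$$N(\rho-\sigma)\to(p-2)\log2>0,\qquad N^2|z_l-\rho|^2\to\pi^2l^2+(\log2)^2.$$

Thus $\Theta(z_l)\to\infty$ by (3.4). Fix $N$ so that $\gamma\Theta(z_l)>K$ for all $|l|\le L$. This proves (3.3).

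*Step 3: the matrix.* For $t>1$ put $V=tU$ and $u=\gamma\Phi(V)v$, which is a real vector. By (3.3) and continuity, we can fix $t>1$ such that $\operatorname{Re}(\Pi_zu,\Pi_zJv)>\|\Pi_zJv\|_2^2$ for all $z\in Z$. Equivalently,

$$\|\Pi_z(u-2Jv)\|_2<\|\Pi_zu\|_2.$$

Define a linear map $W$ by $W\Pi_zu=\Pi_z(u-2Jv)$ for $z\in Z$, and by $W=0$ on the orthogonal complement of the vectors $\Pi_zu$. Then $\|W\|<1$. Moreover $W$ commutes with $U$ and with complex conjugation, so it acts on the real space $H$.

Set $T=\lambda^{-1}(I-W)(I+W)^{-1}$. For $y=(I+W)w\neq0$ we have $\lambda(Ty,y)=\|w\|_2^2-\|Ww\|_2^2>0$. Also $P=(I+W)/2$, so $(I-P)u=Jv$.

Finally, put

$$x_n=\gamma V^{n+1}(I-V)^{-1}(V-\theta I)^{-1}v.$$

Then $u_n=V^nu$ and $u_n-x_{n+1}=\gamma V^nv$. On the other hand, $A^*(I-P)Au_n=V^nJv=JV^nv$. Hence (1.4) holds, and $\|x_n\|=t^n\|x_0\|>0$. $\square$

### 3.3. Linear escape for every $p\neq2$

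For $p<2$, Proposition 3.6 below rules out exponential growth at small steps. We use instead a wave of constant norm that changes more and more slowly.

**Lemma 3.4.** *Let $1<p<\infty$, $p\neq2$. There are $N\in\mathbb N$, constants $m,L,c>0$ and a curve $v(s)$, $s\in\mathbb R$, in the unit sphere of $\ell_p(\mathbb Z\times\{1,2\})$ with the following properties.*

*(a) The curves $v$ and $v^*=Jv$ are Lipschitz, and $v(s)$ is supported in $\{(j,i):|j/N-s|\le L/2\}$.*

*(b) The curve $\xi(t)=-\int_{-\infty}^te^{mr}v(r)\,dr$ satisfies, for all $s<t$,*

$$\langle\xi(t),v^*(t)\rangle\ge ce^{mt},\qquad\langle\xi(t)-\xi(s),v^*(t)-v^*(s)\rangle\ge ce^{mt}\min\{(t-s)^4,1\}.$$

**Proof.** *Step 1: two profiles.* Call $w$ a profile if $w$ and $\psi(w)$ belong to $C_c^\infty(\mathbb R)$. Put

$$G_w(h)=\int\psi(w(s))\,w(s+h)\,ds,\qquad D_w(h)=G_w(h)-G_w(-h).$$

Then $G_w'(0)=0$. Replacing $w(s)$ by $w(-s)$ changes the sign of $D_w$.

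Let $\chi(s)=e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ on $(0,1)$, extended by $0$ to the left and by $1$ to the right. Every positive power of $\chi$ is smooth.

For $w_1(s)=\chi(s)\chi(4-2s)$, two integrations by parts give

$$G_{w_1}'''(0)=\frac{(p-1)(p-2)}2\int_0^2w_1^{p-3}(w_1')^3=-\frac{3(p-1)(p-2)}2\int_0^1\chi^{p-3}(\chi')^3\neq0.$$

Reflect $w_1$ if necessary to make this number positive. Then there are $h_1,c>0$ such that $\int_0^hD_{w_1}\ge ch^4$ for $0\le h\le h_1$.

Next let $\beta(s)=\chi(2s)\chi(2-2s)$, a symmetric bump on $[0,1]$. The function $G_\beta$ is even, nonnegative and supported in $[-1,1]$. For

$$w_2(s)=-\beta(s)-\beta(s-1)+2\beta(s-2)$$

we obtain

$$D_{w_2}(h)=(2^{p-1}-2)\big(G_\beta(h-1)+G_\beta(h-2)\big),\qquad h\ge0.$$

After a dilation of $w_2$, and a reflection if $p<2$, the function $D_{w_2}$ is nonnegative on $[0,\infty)$, vanishes beyond $h_1$, and has positive integral there. Since $\int w_2=0$, we have $\int_{\mathbb R}G_{w_2}=0$. Hence

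$$\int_{-\infty}^0G_{w_2}=-\frac12\int_0^\infty D_{w_2}<0.$$

Multiply $w_2$ by a large constant, and then multiply both profiles by a common normalizing constant. The functions $G=G_{w_1}+G_{w_2}$ and $D=D_{w_1}+D_{w_2}$ then satisfy, with a new $c>0$,

$$G(0)=1,\qquad\int_0^hD\ge c\min\{h^4,1\}\quad(h\ge0),\qquad\int_{-\infty}^0G<0.\tag{3.5}$$

Choose $L\ge1$ so that both profiles are supported in $[-L/2,L/2]$.

*Step 2: sampling.* Let $v(s)$ be the normalization of the vector with coordinates $N^{-1/p}w_i(s-j/N)$, and put $G_N(s,t)=\langle v(t),v^*(s)\rangle$. The Riemann sums

$$\frac1N\sum_{j,i}\psi\big(w_i(s-j/N)\big)\,w_i(t-j/N)$$

converge to $G(t-s)$ uniformly on $\mathbb R^2$, together with each of their derivatives. At $s=t$ they are the $p$-th powers of the normalizing factors. Thus, for large $N$, the curve $v$ is well defined and satisfies (a), and $G_N(s,t)\to G(t-s)$ in the same sense. Also $G_N(s,t)=0$ for $|t-s|\ge L$.

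For $h\ge0$ put

$$\begin{aligned}\Psi(s,h)&=e^{-ms}\langle\xi(s+h)-\xi(s),v^*(s+h)-v^*(s)\rangle\\&=\int_0^he^{mr}\big[G_N(s,s+r)-G_N(s+h,s+r)\big]\,dr.\end{aligned}$$

Since $G_N(s,t)\le1=G_N(s,s)$, we can write $G_N(s,t)=1-(t-s)^2\kappa(s,t)$ with $\kappa$ smooth. Consequently,

$$\Psi(s,h)=\kappa(s,s)\int_0^h\big[(h-r)^2-r^2\big]\,dr+O(h^4)=O(h^4).$$

Taylor's formula now gives

$$h^{-4}\Psi(s,h)=\frac16\int_0^1(1-y)^3\,(\partial_h^4\Psi)(s,yh)\,dy.$$

Let $N\to\infty$ and $m\downarrow0$. By the convergence of derivatives, $h^{-4}\Psi(s,h)\to h^{-4}\int_0^hD$ uniformly for $s\in\mathbb R$ and $0<h\le L$. This limit has a positive lower bound by (3.5).

For $h\ge L$ and $t=s+h$, we have $\Psi(s,h)=a(s)+e^{mh}b(t)$, where

$$a(s)=\int_0^Le^{mr}G_N(s,s+r)\,dr,\qquad b(t)=-\int_{-L}^0e^{mr}G_N(t,t+r)\,dr.$$

Note that $b(t)=e^{-mt}\langle\xi(t),v^*(t)\rangle$. Uniformly in $s$ and $t$,

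$$b(t)\to-\int_{-\infty}^0G>0,\qquad a(s)+b(t)\to\int_0^\infty D>0.$$

Thus, for a large $N$ and a small $m>0$, we have $b\ge c$, $\Psi\ge ch^4$ for $h\le L$, and $\Psi=(a+b)+(e^{mh}-1)b\ge ce^{mh}$ for $h\ge L$. These inequalities give (b). $\square$

An *inertial rule* assigns to each history $(x_0,\dots,x_n)$ a number $\theta_n\in[0,\theta]$, where $\theta<1$ is fixed. Prescribed sequences are examples. So is the rule $\theta_n=\min\{\theta,n^{-2}\|x_n-x_{n-1}\|^{-2}\}$, which enforces (C1).

**Theorem 3.5.** *Let $1<p<\infty$, $p\neq2$, let $\gamma,\lambda,\varepsilon>0$, and fix an inertial rule. There are an injective $A:\ell_p\to\ell_2$ with $\|A\|=1$, a maximal monotone $T$ on $\ell_2$ and a starting point $x_0=x_1$ such that $\Gamma=\{0\}$ and the sequence (1.4) satisfies*

$$\inf_{n\ge1}\frac{\|x_n\|}n>0,\qquad1\le\|A^*(I-P)Au_n\|\le1+\varepsilon\quad(n\ge1),\qquad\|(I-P)Ax_n\|\to\infty.$$

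**Proof.** We use the objects of Lemma 3.4. A large number $s_1\ge1$ will be chosen. The positive constants $c,C$ below do not depend on it.

*Step 1: a quadratic margin.* For $s\ge1$ put $\rho(s)=1+e^{-ms/2}$ and $g(s)=\rho(s)v^*(s)$. For $s_1\le s<t$ write $\omega=\min\{(t-s)^2,1\}$. We have

$$\begin{aligned}\langle\xi(t)-\xi(s),g(t)-g(s)\rangle={}&\rho(t)\langle\xi(t)-\xi(s),v^*(t)-v^*(s)\rangle\\&+(\rho(s)-\rho(t))\int_s^te^{mr}\langle v(r),v^*(s)\rangle\,dr.\end{aligned}$$

Choose $h_0\in(0,1]$ so that $\langle v(r),v^*(s)\rangle\ge1/2$ whenever $|r-s|\le h_0$.

If $t-s\le h_0$, the first term is nonnegative and the second is at least $ce^{mt/2}\omega$. If $t-s>h_0$, the first term is at least $ce^{mt}$. The second is then at least $-Ce^{ms/2}$, because the integrand vanishes for $r>s+L$. So, for large $s_1$,

$$\langle\xi(t)-\xi(s),g(t)-g(s)\rangle\ge ce^{mt/2}\omega.\tag{3.6}$$

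*Step 2: the orbit.* Put $x_0=x_1=u_1=\xi(s_1)$. Given $s_k$ and $u_k$, define

$$x_{k+1}=u_k-\gamma\rho(s_k)v(s_k).\tag{3.7}$$

The inertial rule determines $\theta_{k+1}$ and hence $u_{k+1}$. We have

$$x_k-x_{k+1}=\gamma\sum_{i=1}^k\theta_{i+1}\cdots\theta_k\,\rho(s_i)v(s_i),\qquad u_k-u_{k+1}=\gamma\rho(s_k)v(s_k)+\theta_{k+1}(x_k-x_{k+1}).$$

Thus $u_k-u_{k+1}=\sum_{i\le k}a_{ki}v(s_i)$, where $a_{kk}\ge\gamma$ and $0\le a_{ki}\le4\gamma\theta^{k-i}$, with $0^0=1$. Define $s_{k+1}>s_k$ by

$$\int_{s_k}^{s_{k+1}}e^{mr}\,dr=\sum_{i\le k}a_{ki}.\tag{3.8}$$

The numbers $\tau_k=e^{ms_k}\ge1$ satisfy $m\gamma\le\tau_{k+1}-\tau_k\le C$. Hence, for $i\le k$,

$$s_{k+1}-s_i\le\frac{C(k+1-i)}{\tau_i}\le\frac{C(k+1-i)^2}{\tau_{k+1}}\le C(k+1-i)^2(s_{k+1}-s_k).$$

Put $E_k=u_k-\xi(s_k)$, so that $E_1=0$. By (3.8) and the Lipschitz continuity of $v$,

$$\begin{aligned}\|E_{k+1}-E_k\|&=\Big\|\int_{s_k}^{s_{k+1}}e^{mr}v(r)\,dr-\sum_{i\le k}a_{ki}v(s_i)\Big\|\\&\le C\sum_{i\le k}\theta^{k-i}(s_{k+1}-s_i)\le C(s_{k+1}-s_k).\end{aligned}\tag{3.9}$$

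Write $g_n=g(s_n)$. From now on let $t=s_n$ and, for $k<n$, let $s=s_k$. Then $\|E_n-E_k\|\le C(t-s)\le Ct\sqrt\omega$ and $\|g_n-g_k\|\le C\sqrt\omega$. From (3.6) and Lemma 3.4(b),

$$\langle u_n-u_k,g_n-g_k\rangle\ge(ce^{mt/2}-Ct)\,\omega,\qquad\langle u_n,g_n\rangle\ge ce^{mt}-Ct.\tag{3.10}$$

*Step 3: the operators.* Let $A:\ell_p\to\ell_2$ multiply coordinate $(j,i)$ by $a_0e^{-m|j|/(8N)}$, where $a_0>0$ is chosen so that $\|A\|=1$. Let $B:\ell_2\to\ell_2$ multiply that coordinate by $e^{-m|j|/N}$.

Since $g_n$ has finite support, there is $r_n\in\ell_2$ with $A^*r_n=g_n$. The supports have bounded cardinality, and Lemma 3.4(a) gives

$$ce^{mt/8}\le\|r_n\|\le Ce^{mt/8},\qquad\|r_n-r_k\|^2\le Ce^{mt/4}\omega.\tag{3.11}$$

It also gives $\|BAv(r)\|\le Ce^{-m|r|}$ for all real $r$. Together with (3.9), this yields

$$\|BAu_n\|\le Ct,\qquad\|BA(u_n-u_k)\|^2\le C(t-s)^2\le Ct^2\omega.\tag{3.12}$$

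Put $z_n=Au_n-r_n$ and $w_n=r_n-B^2z_n$. By (3.10)–(3.12),

$$\begin{aligned}(z_n-z_k,w_n-w_k)&\ge\langle u_n-u_k,g_n-g_k\rangle-3\|r_n-r_k\|^2-2\|BA(u_n-u_k)\|^2\\&\ge(ce^{mt/2}-Ce^{mt/4}-Ct^2)\,\omega.\end{aligned}$$

In the same way, $(z_n,w_n)\ge ce^{mt}-Ce^{mt/4}-Ct^2$. For large $s_1$ both bounds are nonnegative for all $t\ge s_1$. The set $\{(z_n,w_n):n\ge1\}\cup\{(0,0)\}$ is then monotone.

Let $M$ be a maximal monotone extension of this set, and put $T=\lambda^{-1}(M+B^2)$. This operator is maximal monotone and strictly monotone, and $0\in T0$. As $A$ is injective, $\Gamma=\{0\}$.

Moreover $r_n\in\lambda Tz_n$, so $PAu_n=z_n$ and $A^*(I-P)Au_n=g_n$. Thus (3.7) is exactly (1.4).

Finally, $\|g_n\|=\rho(s_n)\in[1,1+\varepsilon]$ for large $s_1$. By (3.10), $\|u_n\|\ge c\tau_n$, where $\tau_n\ge e^{ms_1}+m\gamma(n-1)$. By (3.11), $\|(I-P)Au_n\|\to\infty$. Since $\|x_n-u_n\|\le C$ and $I-P$ is nonexpansive, the remaining assertions follow for large $s_1$. $\square$

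**Proposition 3.6.** *Let $X_1$ be an $L_p$ space with $1<p\le2$, and let $0<\gamma\|A\|^2<2(p-1)$. Every sequence (1.4) satisfying (C1) has $\|x_n\|=O(n)$.*

**Proof.** Put $g_n=A^*(I-P)Au_n$, $\Delta_n=g_{n+1}-g_n$ and $e_n=u_{n+1}-x_{n+1}$. By (C1), $\sum\|e_n\|^2<\infty$. Since $u_{n+1}-u_n=e_n-\gamma J^{-1}g_n$, the inequality for $I-P$ in Section 2 gives

$$\|A\|^{-2}\|\Delta_n\|^2\le\langle u_{n+1}-u_n,\Delta_n\rangle\le\|e_n\|\|\Delta_n\|-\gamma\langle J^{-1}g_n,\Delta_n\rangle.$$

Apply (1.3) in $L_{p'}$, where the constant is $1/(p-1)$. We obtain

$$\|g_{n+1}\|^2-\|g_n\|^2\le-\Big(\frac2{\gamma\|A\|^2}-\frac1{p-1}\Big)\|\Delta_n\|^2+\frac2\gamma\|e_n\|\|\Delta_n\|\le C\|e_n\|^2.$$

So $\{g_n\}$ is bounded, and hence so is $x_{n+1}-x_n=e_{n-1}-\gamma J^{-1}g_n$. $\square$

**Corollary 3.7.** *Let $X_1$ be an infinite-dimensional $L_p$ space, $1<p<\infty$. Fix $\lambda>0$ and $0<\gamma<\min\{1,2(p-1)\}$. Consider all sequences (1.4) with $\|A\|=1$ and $\Gamma\neq\emptyset$ that satisfy (C1), and put $d_n=\operatorname{dist}(x_n,\Gamma)$.*

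*(i) If $p=2$, then $\{d_n\}$ is always bounded.*

*(ii) If $p<2$, then always $d_n=O(n)$, and for some problem $d_n\ge cn$ with $c>0$.*

*(iii) If $p>2$, then $d_n$ grows at most exponentially, and for some problem with linear $T$ we have $d_n\ge ct^n$ with $c>0$ and $t>1$.*

**Proof.** The upper bounds follow, respectively, from Theorem 3.2(i), from Proposition 3.6, and from the inequality $\|x_{n+1}-q\|\le(1+\gamma)\|u_n-q\|$ for $q\in\Gamma$.

For the lower bounds, take the examples of Theorems 3.5 and 3.3 with $\theta_n=0$. Their domain is isometric to a subspace $Y\subset X_1$ spanned by disjointly supported functions. Such a subspace is the range of a projection $\Pi$ of norm one. Replace $A$ by $A\Pi$. Smoothness gives $\Pi^*J_Yv=J_{X_1}v$ for $v\in Y$, so the orbit is unchanged. Now $\Gamma=\ker\Pi$, and $d_n=\|x_n\|$. $\square$

**Remark 3.8.** The problems in Theorems 3.3 and 3.5 depend on the chosen parameters, unlike those in Theorem 3.2(ii). We do not decide whether linear escape for $p<2$ and small steps can also occur with linear $T$, or in finite dimensions.

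## 4. Application and examples

### 4.1. Split common fixed point problem

The resolvent $P$ is firmly nonexpansive, and $\Gamma=A^{-1}(\operatorname{Fix}P)$ in (1.4). With $\theta_n=0$, Corollary 3.7 therefore applies to the iteration

$$x_{n+1}=x_n+\gamma J^{-1}A^*(P-I)Ax_n,$$

which is the basic step of [16, 18]. In $\ell_p$, $p\neq2$, no positive upper bound on $\gamma\|A\|^2$ guarantees even that its iterates are bounded.

### 4.2. A non-Hilbert space in which the method converges

The classical gluing construction of Radon planes [3, 10] can be made 2-uniformly smooth. Let $\varphi\not\equiv0$ be a smooth function of the polar angle which vanishes near the axes and is invariant under the symmetries of the square. For small $\varepsilon>0$, the function $\nu(x)=|x|_2(1+\varepsilon\varphi)$ is a norm. Both $\nu$ and its dual norm $\nu_*$ are Euclidean near the axes, and their squares have bounded, uniformly positive definite Hessians away from the origin.

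Put $\|(a,b)\|=\nu(a,b)$ if $ab\ge0$, and $\|(a,b)\|=\nu_*(a,b)$ if $ab\le0$. This norm is uniformly convex and 2-uniformly smooth. Its dual norm is its rotation through a right angle. Hence $x$ is orthogonal to $y$ exactly when $|\det(x,y)|=\|x\|\|y\|$, which is a symmetric condition. The unit sphere contains a circular arc and is not a circle, so it is not an ellipse. Theorem 3.2(i) thus applies to spaces that are not Hilbert spaces.

### 4.3. Numerical example

We illustrate Theorem 3.2(ii) with $X_1=\mathbb R$, $X_2=\ell_4^2$ and $Ax=(x,19x)$. Take $T_1=S_1=S_2=0$ and $T_2=T_{z,\mathbb R}$, with $z$ the unit vector in the direction $(1,2)$. Then $\Gamma=\{0\}$ and

$$P_\lambda w=\frac{w_1+8w_2}{17}\,(1,2),\qquad(I-P_\lambda)Ax=x\,(-8,1),\qquad J_2(-8,1)=\frac{(-512,1)}{\sqrt{4097}}.$$

Algorithm (1.2) becomes

$$x_{n+1}=\Big(1+\frac{493\,\gamma}{\sqrt{4097}}\Big)u_n.$$

From $x_0=x_1=1$ it diverges for every $\gamma>0$ and all $\theta_n\ge0$.
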